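\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}

\def\cA{\mathcal A}
\def\cN{\mathcal N}
\def\cS{\mathcal S}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{An Efficient Approximation Scheme for Deterministic Markov Policies in Constrained MDPs under Noisy Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-horizon constrained Markov decision process (C-MDP) asks for a policy of maximum expected utility within a budget on expected cost. Its chance-constrained variant (CC-MDP) bounds the probability of failure instead. We study deterministic Markov policies that satisfy the constraint exactly. Earlier approximation schemes either let the policy depend on the history or restrict how branches of the MDP graph can merge. We show that the general problem has no nontrivial approximation unless P${}={}$NP, and that a constant amount of action noise removes this obstacle. If every action slips to a random one with constant probability, then a feasible policy within additive error $\epsilon$ of the normalized optimum can be computed in time $|\cA|^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input size, where $\cA$ is the action set. The graph and the horizon are arbitrary. The same bound holds without noise when the horizon is constant. Under the Exponential Time Hypothesis, the dependence on accuracy, noise and horizon is optimal up to polynomials in the exponent. For relative error, we determine the approximation threshold exactly: it is $\eta$ when the choice of action changes each transition probability and utility by a factor of at most $1/\eta$.
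\end{abstract}

\section{Introduction}
A fixed-horizon {\em Markov decision process} (MDP) has an optimal policy that is deterministic and Markov, that is, a table with one action for each state and time step. Such a policy is easy to store and inspect, and anyone who sees the current state can predict what it will do. A {\em constrained} MDP (C-MDP) adds a budget on expected cost \cite{altman}. A {\em chance-constrained} MDP (CC-MDP) bounds the probability of failure, which also captures fixed-horizon stochastic shortest path with dead-ends. Linear programming solves C-MDP, but its solution may randomize. Finding the best deterministic Markov policy is NP-hard, both with discounting \cite{feinberg,cmh} and with a fixed horizon \cite{kjw,dkqr}. Exact methods use integer programming \cite{dkqr,ak}. Alyassi and Khonji \cite{ak} give a rounding heuristic for the chance-constrained problem, and leave a polynomial-time algorithm with a proven guarantee to future work.

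Approximation is well understood when the policy may remember the past. Khonji, Jasour and Williams \cite{kjw} give a fully polynomial-time approximation scheme (FPTAS) on the tree of histories for constant horizons. McMahan gives an FPTAS for every horizon \cite{mcmahan24}, and bicriteria schemes for more general constraints \cite{mcmahan25}. His policies carry a running utility demand or budget, so they can act differently on two runs that reach the same state at the same time.

A Markov policy must treat such runs alike, and this couples the branches of the MDP graph. Khonji \cite{khonji}, whose paper is our starting point, proposed an FPTAS under {\em local transitions}: each state shares reachable future states with only a constant number of other states at the same time step. The assumption fails in the basic application of the model, navigation on a grid, where many cells can lead to the same cell. To our knowledge, no scheme was known that returns a feasible deterministic Markov policy on general graphs. For a different objective, robustness to uncertain rewards, such policies are known to be inapproximable \cite{wdm}.

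In this work, we leave the graph unrestricted and use another feature of navigation problems, namely that actions are noisy. An instance is {\em $(\eta,D)$-noisy} if the next-state distributions of the different actions overlap by an amount $\eta$, except at states that are visited at most $D$ times in total in expectation (Definition~\ref{def:noise}). Slipping actions and Gaussian disturbances give $D=0$. Every instance of horizon $h$ is $(1,h)$-noisy. Our results are as follows.
\begin{itemize}
\item {\bf Approximation scheme} (Theorem~\ref{thm:main}). A deterministic algorithm finds a feasible policy of utility at least $\OPT-\epsilon B$, where $B$ is the range of the utility-to-go, in time
\[
|\cA|^{O(\eta^{-2}\epsilon^{-10}+D^2\epsilon^{-6})}\cdot \mathrm{poly}(|M|).
\]
Here $|M|$ is the input size. For $D=0$ the exponent does not depend on the horizon. The scheme also applies to CC-MDP with dead-ends.
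\item {\bf Lower bounds} (Theorems~\ref{thm:nonoise} and~\ref{thm:nofptas}). Without noise, it is NP-hard to distinguish $\OPT\ge1-o(1)$ from $\OPT\le o(1)$, even when the utility is the probability of reaching a target. With noise, there is no FPTAS unless P${}={}$NP. Under the Exponential Time Hypothesis, the exponent must grow polynomially in each of $1/\epsilon$, $1/\eta$ and $D$.
\item {\bf Exact threshold for relative error} (Theorems~\ref{thm:eta} and~\ref{thm:etahard}). If the action changes each probability and utility by a factor of at most $1/\eta$, then ratio $\eta$ is attainable, and every larger constant ratio is NP-hard. Hence the error of the scheme has to be additive.
\end{itemize}

The scheme is a branch-and-bound search whose depth does not depend on the size of the graph. The Lagrangian relaxation supplies one feasible and one infeasible policy. From each, we try to cross the budget by changing one decision at a time, using only changes that have a small effect on utility. A crossing yields a good feasible policy. If both attempts fail, noise implies that each is blocked by a small set of decisions. We prove that these blocking sets must intersect, so after a few rounds of branching the upper bound has to drop.

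Several ingredients have precedents. Walking between two Lagrangian optima is a standard device for budgeted problems \cite{rg}. Our backward pass resembles policy search by dynamic programming \cite{psdp}, and sums of variances along a run are commonly used to save factors of the horizon \cite{amk}. The depth bound adapts the classical proof that decision tree depth is at most the product of the two certificate complexities; see \cite{bdw}.

\section{Problem Definition}
\subsection{C-MDP.}
We follow the model of \cite{khonji}. An instance $M=\langle\cS,\cA,T,U,s_0,h,C,P\rangle$ has finite sets of states $\cS$ and actions $\cA$, transition probabilities $T(s,a,s')$, utilities $U(s,a)$, costs $C(s,a)$, an initial state $s_0$, a horizon $h$ and a budget $P$. All numbers are rational, and $|M|$ denotes the input length with $h$ in unary. Unless stated otherwise, $U$ and $C$ may have either sign and may depend on time.

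A {\em node} is a state together with a {\em level} $k\in\{0,\dots,h\}$. Transitions increase the level by one. Nodes at level $h$ are {\em leaves}, and $\cN$ is the set of all other nodes. A {\em policy} is a map $\pi:\cN\to\cA$. For a function $f$ on nodes, write
\[
T_af(s):=\sum_{s'}T(s,a,s')f(s'),\qquad \Var_af(s):=T_a(f^2)(s)-(T_af(s))^2 .
\]
The utility-to-go $v_\pi$ and the cost-to-go $c_\pi$ vanish at the leaves and satisfy
\[
v_\pi(s)=U(s,\pi(s))+T_{\pi(s)}v_\pi(s),\qquad c_\pi(s)=C(s,\pi(s))+T_{\pi(s)}c_\pi(s).
\]
With $u(\pi):=v_\pi(s_0)$ and $c(\pi):=c_\pi(s_0)$, the problem is
\[
\textsc{(C-MDP)}\qquad \OPT:=\max_\pi\ u(\pi)\quad\text{subject to}\quad c(\pi)\le P .
\]
A policy is {\em feasible} if $c(\pi)\le P$. Let $x_\pi(s)\in[0,1]$ be the probability that a run of $\pi$ visits node $s$. For every $f$ that vanishes at the leaves, telescoping along the run gives
\begin{equation}\label{eq:tel}
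f(s_0)=\sum_{s\in\cN}x_\pi(s)\big(f(s)-T_{\pi(s)}f(s)\big).
\end{equation}
The same identity holds for runs that start at any other node.

\subsection{CC-MDP.}
Here $U\ge0$, and $C,P$ are replaced by a function $r:\cS\to[0,1]$ and a risk budget $\Delta$. At each of the times $0,\dots,h$, the current state $s$ causes a failure with probability $r(s)$, independently of everything else. A policy is feasible if the probability of at least one failure is at most $\Delta$. We say that {\em failures are dead-ends} if no utility can be collected at any step after a failure.

\subsection{Assumptions.}
\begin{definition}[Noisy Transition]\label{def:noise}
Let $0<\eta\le1$. A state $s$ is {\em $\eta$-noisy} if, for all actions $a,b$,
\[
\sum_{s'}\frac{T(s,b,s')^2}{T(s,a,s')}\le\frac1\eta ,
\]
where $0/0=0$ and $p/0=\infty$ for $p>0$. An instance is {\em $(\eta,D)$-noisy} if, under every policy, the expected number of steps $k<h$ spent in states that are not $\eta$-noisy is at most $D$. It is {\em strongly $\eta$-noisy} if $T(s,a,s')\ge\eta\,T(s,b,s')$ for all $s,s',a,b$.
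\end{definition}

A strongly $\eta$-noisy instance is $(\eta,0)$-noisy. We have three examples in mind.
\begin{enumerate}
\item {\em Slip.} In any MDP, replace the chosen action by a uniformly random one with probability $\xi$. The result is strongly $(\xi/|\cA|)$-noisy.
\item {\em Gaussian disturbance.} Let the next state be the cell that contains a Gaussian point with covariance $\sigma^2I$, where the means for different actions are within distance $d$. The densities satisfy $\int p_b^2/p_a\le e^{d^2/\sigma^2}$. By Cauchy--Schwarz on each cell, one can take $\eta=e^{-d^2/\sigma^2}$ and $D=0$.
\item {\em Bounded horizon.} Every instance is $(1,h)$-noisy.
\end{enumerate}
A state at which two actions have different sets of possible successors is not noisy, and counts towards $D$. Noise neither implies nor follows from the locality assumption of \cite{khonji}.

Our scheme uses noise only through the following inequality. Apply Cauchy--Schwarz to $\sum_{s'}T(s,b,s')(f(s')-T_af(s))$. At an $\eta$-noisy state this gives
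\begin{equation}\label{eq:noise}
|T_bf(s)-T_af(s)|\le\sqrt{\Var_af(s)/\eta}\qquad\text{for all }f,a,b .
\end{equation}

\subsection{Benchmark.}
All our algorithms return a feasible policy whenever one exists. For $U\ge0$, an {\em $\alpha$-approximation} guarantees $u(\pi)\ge\alpha\cdot\OPT$. To measure additive error, let $v^+(s):=\max_\pi v_\pi(s)$ and $v^-(s):=\min_\pi v_\pi(s)$, and define the {\em range}
\[
B:=\max_s\big(v^+(s)-v^-(s)\big).
\]
For example, $B\le1$ if the utility is the probability of reaching a goal. An {\em additive scheme} guarantees $u(\pi)\ge\OPT-\epsilon B$ for any given $\epsilon\in(0,1)$. It is an efficient polynomial-time approximation scheme (EPTAS) if it runs in time $f(\epsilon)\cdot\mathrm{poly}(|M|)$, and an FPTAS if $f$ is polynomial in $1/\epsilon$.

Some lower bounds assume the Exponential Time Hypothesis (ETH). It implies that 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm, and that Vertex Cover with $n$ vertices and $m$ edges has no $2^{o(n+m)}$-time algorithm \cite{ipz}.

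\section{Algorithm}
We first describe the relaxation, which already gives an $\eta$-approximation under strong noise. We then build the scheme for C-MDP on it, and finally treat CC-MDP.

\subsection{An $\eta$-Approximation under Strongly Noisy Transition}
A {\em restriction} $\rho$ fixes the actions at some nodes. An action is {\em allowed} at a node if it does not contradict $\rho$, and $\Pi_\rho$ is the set of policies that use only allowed actions. Backward induction on the cost decides whether $\Pi_\rho$ contains a feasible policy. Suppose that it does, and define
\[
L_\lambda(\pi):=u(\pi)-\lambda\,(c(\pi)-P),\qquad \ell:=\min_{\lambda\ge0}\ \max_{\pi\in\Pi_\rho}L_\lambda(\pi).
\]
Every feasible $\pi\in\Pi_\rho$ has $u(\pi)\le\ell$, and fixing more nodes cannot increase $\ell$. We obtain $\ell$ and a minimizer $\mu$ from a linear program: minimize $y(s_0)+\lambda P$ subject to $\lambda\ge0$, $y=0$ at the leaves, and $y(s)\ge U(s,a)-\lambda C(s,a)+T_ay(s)$ for all allowed $a$.

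Now let $y(s):=\max_{\pi\in\Pi_\rho}(v_\pi(s)-\mu c_\pi(s))$ at every node, and for allowed $a$ put
\[
\gap(s,a):=y(s)-U(s,a)+\mu C(s,a)-T_ay(s)\ \ge0 .
\]
Every node of $\cN$ has an allowed action of zero gap. By Eq.~\eqref{eq:tel},
\begin{equation}\label{eq:gap}
\ell-L_\mu(\pi)=\sum_{s\in\cN}x_\pi(s)\gap(s,\pi(s))\qquad\text{for }\pi\in\Pi_\rho .
\end{equation}
Among the policies that use a zero-gap action at every node, let $\pi^-$ have the least cost and $\pi^+$ the greatest. Both are found by backward induction, and $L_\mu(\pi^\pm)=\ell$.

\begin{lemma}\label{lem:lp}
The policy $\pi^-$ is feasible. Either $u(\pi^-)=\ell$, or else $\mu>0$ and $c(\pi^-)<P\le c(\pi^+)$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:gap}, a policy maximizes $L_\mu$ exactly when it uses zero-gap actions at the nodes it visits. So the costs of the maximizers range from $c(\pi^-)$ to $c(\pi^+)$. Hence the convex function $\lambda\mapsto\max_{\pi\in\Pi_\rho} L_\lambda(\pi)$ has right derivative $P-c(\pi^-)$ and left derivative $P-c(\pi^+)$ at $\mu$. Since $\mu$ minimizes it over $\lambda\ge0$, the first is non-negative, and the second is non-positive if $\mu>0$. Finally, if $\mu=0$ or $c(\pi^-)=P$, then $u(\pi^-)=L_\mu(\pi^-)=\ell$.
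\end{proof}

\begin{theorem}\label{thm:eta}
There is a polynomial-time $\eta$-approximation for strongly $\eta$-noisy instances in which $U(s,a)\ge\eta\,U(s,b)\ge0$ for all $s,a,b$.
\end{theorem}
\begin{proof}
Take $\rho$ empty. If $u(\pi^-)=\ell$, return $\pi^-$. Otherwise, turn $\pi^-$ into $\pi^+$ one node at a time. All policies on the way have $L_\mu=\ell$. By Lemma~\ref{lem:lp}, there is a first one with cost at least $P$, and it has a feasible predecessor, which we return. The former policy has utility at least $\ell\ge\OPT$. The two differ at one node $s$, so their utilities have the form $\alpha+x(s)v(s)$ with the same $\alpha\ge0$ and the same $x(s)$. The assumptions imply that the two values of $v(s)$ are within a factor $1/\eta$. Thus the returned policy has utility at least $\eta\cdot\OPT$.
\end{proof}

\subsection{EPTAS for C-MDP under Noisy Transition}
If $B=0$, a policy of least cost solves the problem. Otherwise we replace $U(s,a)$ by $(U(s,a)+T_av^-(s)-v^-(s))/B$, as in reward shaping \cite{nhr}. This replaces each $v_\pi$ by $(v_\pi-v^-)/B$. So in this subsection we assume
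\[
U\ge0\quad\text{and}\quad 0\le v_\pi(s)\le1\ \text{ for all }\pi,s,
\]
and aim at additive error $\epsilon$. In particular, every bound $\ell$ lies in $[0,1]$. Set
\begin{equation}\label{eq:par}
\delta:=\frac\epsilon4,\qquad \kappa:=\frac{\epsilon^2}{32},\qquad \beta:=\frac{\epsilon^4}{100},\qquad K:=\Big\lceil\frac{4D}\epsilon+\frac{2750}{\eta\epsilon^3}\Big\rceil .
\end{equation}
The number $K$ appears only in the analysis. The algorithm does not need to know $\eta$ or $D$.

\begin{algorithm}[ht]
\footnotesize
\caption{\texttt{Sweep}$[\rho,\pi,\lambda]$, for $\pi\in\Pi_\rho$ and $\lambda\ge0$}\label{alg:sweep}
$\sigma\leftarrow\pi$; $F\leftarrow\varnothing$; record $\sigma$\\
\For{each node $s\in\cN$ in order of decreasing level, skipping those fixed by $\rho$}{
 $q(s,a)\leftarrow U(s,a)+T_av_\sigma(s)$ for all $a\in\cA$\\
 $\varphi(s,a)\leftarrow q(s,a)-\lambda\big(C(s,a)+T_ac_\sigma(s)\big)-\kappa\,q(s,a)^2$ for all $a\in\cA$\\
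 $b\leftarrow$ an action that maximizes $\varphi(s,\cdot)$\\
 \eIf{$x_\pi(s)\,|q(s,b)-q(s,\pi(s))|\le\delta$}{$\sigma(s)\leftarrow b$; record $\sigma$}{$F\leftarrow F\cup\{s\}$}
}
\Return $F$
\end{algorithm}

Subroutine \texttt{Sweep} (Alg.~\ref{alg:sweep}) performs backward induction for $L_\lambda$ with two modifications. First, it refuses any change that would move the utility by more than $\delta$, and {\em freezes} the node instead. Second, it subtracts the small term $\kappa q^2$ from the score of an action. This term costs at most $2\kappa$ in $L_\lambda$. In return, it bounds the total variance of the new utility-to-go along a run of the {\em old} policy, which lets us count the frozen nodes.

\begin{lemma}\label{lem:sweep}
Let $\hat\pi$ be the last policy recorded by \texttt{Sweep}$[\rho,\pi,\lambda]$, and let $F$ be the returned set.
\begin{enumerate}
\item[(a)] Consecutive recorded policies differ in utility by at most $\delta$. Every recorded $\sigma$ lies in $\Pi_\rho$ and has $L_\lambda(\sigma)\ge L_\lambda(\pi)-2\kappa$.
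\item[(b)] Every $\tau\in\Pi_\rho$ that agrees with $\pi$ on $F$ has $L_\lambda(\tau)\le L_\lambda(\hat\pi)+2\kappa$.
\item[(c)] Every $s\in F$ has $x_\pi(s)>\delta$.
\item[(d)] If $L_\lambda(\hat\pi)-L_\lambda(\pi)\le\epsilon/2$, then $|F|\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
When $s$ is processed, $\sigma$ equals $\pi$ at all earlier levels and $\hat\pi$ at all later levels. Thus $q$ and $\varphi$ are computed from $v:=v_{\hat\pi}$ and $c_{\hat\pi}$. Switching to $b$ changes the utility by exactly $x_\pi(s)(q(s,b)-q(s,\pi(s)))$, which gives the first claim of (a). Each $q(s,a)$ is the utility-to-go of some policy, so it lies in $[0,1]$. This gives (c).

Let $w:=v-\lambda c_{\hat\pi}-\kappa v^2$, so that $w(s)=\varphi(s,\hat\pi(s))$ for $s\in\cN$. For every action $a$,
\begin{align*}
\varphi(s,a)-T_aw(s)&=U(s,a)-\lambda C(s,a)-\kappa\big(q(s,a)^2-(T_av(s))^2\big)+\kappa\Var_av(s)\\
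&\ge(1-2\kappa)U(s,a)-\lambda C(s,a)+\kappa\Var_av(s),
\end{align*}
because $q^2-(T_av)^2=U\cdot(q+T_av)\le2U$. Take $\tau$ as in (b). Then $w(s)\ge\varphi(s,\tau(s))$ for all $s\in\cN$: at fixed and frozen nodes $\tau(s)=\hat\pi(s)$, and elsewhere $\hat\pi(s)$ maximizes $\varphi$. Apply Eq.~\eqref{eq:tel} to $w$ and $\tau$. Using $w\le v-\lambda c_{\hat\pi}$ and $u(\tau)\le1$, we obtain
\begin{equation}\label{eq:key}
L_\lambda(\hat\pi)\ \ge\ L_\lambda(\tau)-2\kappa+\kappa\sum_{s\in\cN}x_\tau(s)\Var_{\tau(s)}v(s).
\end{equation}
This proves (b).

The same argument with $\tau=\pi$, started at any node $s$, gives
\[
v_{\hat\pi}(s)-\lambda c_{\hat\pi}(s)\ge v_\pi(s)-\lambda c_\pi(s)-2\kappa .
\]
A run of a recorded policy $\sigma$ follows $\pi$ until it reaches a leaf or a node that the loop has already passed, and it follows $\hat\pi$ from there. Averaging the last inequality over that node completes (a).

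For (d), put $z(s):=v^+(s)-T_{\pi(s)}v^+(s)$. The Bellman inequality for $v^+$ gives $z(s)\ge U(s,\pi(s))\ge0$. We claim that
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_sx_\pi(s)z(s)\le1,\qquad \sum_sx_\pi(s)\Var_{\pi(s)}v^+(s)\le1,\\
\sum_sx_\pi(s)\Var_{\pi(s)}v(s)\le2+\frac{16}\epsilon .
\end{gathered}
\end{equation}
The first sum equals $v^+(s_0)$ by Eq.~\eqref{eq:tel}. Next,
\[
v^+(s)^2-T_{\pi(s)}\big((v^+)^2\big)(s)\le2z(s)-\Var_{\pi(s)}v^+(s),
\]
so Eq.~\eqref{eq:tel} bounds the second sum by $2v^+(s_0)-v^+(s_0)^2\le1$. The third bound is Eq.~\eqref{eq:key} with $\tau=\pi$.

By (c), at most $D/\delta$ nodes of $F$ are not $\eta$-noisy. Let $s\in F$ be $\eta$-noisy, let $a=\pi(s)$, and let $b$ be the refused action. We have $0\le U(s,a)\le z(s)$ and
\[
0\le U(s,b)\le v^+(s)-T_bv^+(s)=z(s)+T_av^+(s)-T_bv^+(s).
\]
Applying Eq.~\eqref{eq:noise} to $v^+$ and to $v$ yields
\[
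\delta<x_\pi(s)|q(s,b)-q(s,a)|\le x_\pi(s)\Big(z(s)+\sqrt{\Var_av^+(s)/\eta}+\sqrt{\Var_av(s)/\eta}\Big).
\]
One of the three terms exceeds $\delta/3$. As $x_\pi(s)\le1$, the node contributes more than $\delta/3$ to the first sum in Eq.~\eqref{eq:sums}, or more than $\eta\delta^2/9$ to one of the other two. Therefore
\[
|F|\le\frac{D+3}\delta+\frac{9\,(3+16/\epsilon)}{\eta\delta^2}\le K.\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\footnotesize
\caption{\texttt{Branch}$[\rho_0,\dots,\rho_m]$}\label{alg:branch}
\lIf{$\Pi_{\rho_m}$ contains no feasible policy}{\Return}
Compute $\ell_m,\mu_m,\pi_m^-,\pi_m^+$ for the restriction $\rho_m$\\
$i\leftarrow$ the least index with $\ell_i\le\ell_m+\beta$;\quad $\lambda\leftarrow(1+\delta)\max_{i\le j\le m}\mu_j$\label{ln:i}\\
$G_m\leftarrow\texttt{Sweep}[\rho_m,\pi_m^-,(1-\delta)\mu_m]$\\
$F_m\leftarrow\texttt{Sweep}[\rho_i,\pi_m^+,\lambda]$\\
\lIf{either sweep recorded a feasible policy of utility at least $\ell_m-\epsilon$\label{ln:stop}}{\Return}
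\For{each assignment of actions to the nodes of $G_m$}{
 $\rho_{m+1}\leftarrow\rho_m$ extended by this assignment\\
 \texttt{Branch}$[\rho_0,\dots,\rho_{m+1}]$
}
\end{algorithm}

The scheme calls \texttt{Branch}$[\rho_0]$ (Alg.~\ref{alg:branch}) with $\rho_0$ empty, and outputs the best feasible policy ever recorded. A call {\em branches} if it reaches the loop. In the next three lemmas we fix a chain of nested calls and number them by depth. Note that the second sweep runs under the earlier restriction $\rho_i$. Hence the single set $F_m$ can be compared with all of $G_i,\dots,G_m$, however much the multipliers $\mu_i,\dots,\mu_m$ differ.

\begin{lemma}\label{lem:low}
If call $j$ branches, then $|G_j|\le K$, and every $\tau\in\Pi_{\rho_j}$ that agrees with $\pi_j^-$ on $G_j$ satisfies
\[
L_{(1-\delta)\mu_j}(\tau)\le\ell_j-\delta\epsilon+2\kappa .
\]
\end{lemma}
\begin{proof}
Write $L:=L_{(1-\delta)\mu_j}=(1-\delta)L_{\mu_j}+\delta u$. The first sweep starts at the feasible policy $\pi_j^-$, for which $L(\pi_j^-)\ge\ell_j-\delta$. Suppose that it records an infeasible policy, and let $\sigma$ be the first. By Lemma~\ref{lem:sweep}(a),
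\[
u(\sigma)\ge L(\sigma)\ge\ell_j-\delta-2\kappa .
\]
The predecessor of $\sigma$ is then feasible with utility at least $\ell_j-2\delta-2\kappa\ge\ell_j-\epsilon$, and the call would not branch.

So the last policy $\hat\pi$ is feasible, and $u(\hat\pi)<\ell_j-\epsilon$ because the call branches. Since $L_{\mu_j}(\hat\pi)\le\ell_j$, we get $L(\hat\pi)\le\ell_j-\delta\epsilon$. In particular, $L(\hat\pi)-L(\pi_j^-)\le\delta$. The claims follow from Lemma~\ref{lem:sweep}(b) and (d).
\end{proof}

\begin{lemma}\label{lem:high}
Suppose that call $m$ branches, and let $i,\lambda$ be as in Line~\ref{ln:i}. Then
\begin{equation}\label{eq:near}
\ell_j-L_{\mu_j}(\pi_m^+)\le\beta/\epsilon\qquad\text{for }i\le j\le m .
\end{equation}
Moreover, $|F_m|\le K$, and every $\tau\in\Pi_{\rho_i}$ that agrees with $\pi_m^+$ on $F_m$ satisfies $L_\lambda(\tau)\le\ell_m+\beta+2\kappa$.
\end{lemma}
\begin{proof}
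Both $\pi_m^-$ and $\pi_m^+$ are recorded. Since the call branches, $u(\pi_m^-)<\ell_m-\epsilon$, and so $\ell_m>\epsilon$. Lemma~\ref{lem:lp} gives $c(\pi_m^-)<P\le c(\pi_m^+)$. The last inequality is strict, as otherwise $\pi_m^+$ would be feasible with utility $\ell_m$.

Choose $p\in(0,1)$ with $p\,c(\pi_m^+)+(1-p)c(\pi_m^-)=P$. Then
\[
p\,L_{\lambda'}(\pi_m^+)+(1-p)L_{\lambda'}(\pi_m^-)=\ell_m\qquad\text{for every }\lambda',
\]
because the left side is independent of $\lambda'$ and equals $\ell_m$ at $\lambda'=\mu_m$. Taking $\lambda'=0$ gives $p\ge p\,(u(\pi_m^+)-u(\pi_m^-))=\ell_m-u(\pi_m^-)>\epsilon$. Taking $\lambda'=\mu_j$ gives
\[
p\big(\ell_j-L_{\mu_j}(\pi_m^+)\big)+(1-p)\big(\ell_j-L_{\mu_j}(\pi_m^-)\big)=\ell_j-\ell_m\le\beta .
\]
Both terms are non-negative, since $\pi_m^\pm\in\Pi_{\rho_j}$. This proves Eq.~\eqref{eq:near}.

Write $\lambda=(1+\delta)\mu_t$ with $i\le t\le m$. By Eq.~\eqref{eq:near}, $L_{\mu_t}(\pi_m^+)\ge\ell_m-\beta/\epsilon>0$. Hence
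\[
L_\lambda(\pi_m^+)=(1+\delta)L_{\mu_t}(\pi_m^+)-\delta u(\pi_m^+)\ge\ell_m-\beta/\epsilon-\delta .
\]
The second sweep starts at an infeasible policy. Suppose that it records a feasible one, and consider the first. Its predecessor $\sigma$ is infeasible, so $u(\sigma)\ge L_\lambda(\sigma)$. By Lemma~\ref{lem:sweep}(a), the feasible policy has utility at least
\[
\ell_m-\beta/\epsilon-2\delta-2\kappa\ge\ell_m-\epsilon,
\]
and the call would not branch.

So the last policy $\hat\pi$ is infeasible. Since $\lambda\ge\mu_i$ and $\hat\pi\in\Pi_{\rho_i}$,
\[
L_\lambda(\hat\pi)\le L_{\mu_i}(\hat\pi)\le\ell_i\le\ell_m+\beta .
\]
In particular, $L_\lambda(\hat\pi)-L_\lambda(\pi_m^+)\le\beta+\beta/\epsilon+\delta\le\epsilon/2$. The remaining claims follow from Lemma~\ref{lem:sweep}(b) and (d).
\end{proof}

\begin{lemma}\label{lem:drop}
If call $m\ge K$ branches, then $\ell_m<\ell_{m-K}-\beta$.
\end{lemma}
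\begin{proof}
Let $i,\lambda$ be as in Line~\ref{ln:i} of call $m$. We show that $G_j\cap F_m\ne\varnothing$ for all $i\le j\le m$. Suppose that this fails for some $j$. Define $\tau$ to equal $\pi_m^+$ on $F_m$ and $\pi_j^-$ elsewhere. Then $\tau\in\Pi_{\rho_j}\subseteq\Pi_{\rho_i}$, and $\tau$ agrees with $\pi_j^-$ on $G_j$.

We first bound $L_{\mu_j}(\tau)$ from below. Let $\gap_j$ denote the gaps for $\rho_j$. Outside $F_m$, the policy $\tau$ uses zero-gap actions. On $F_m$ we have $x_\tau(s)\le1<x_{\pi_m^+}(s)/\delta$ by Lemma~\ref{lem:sweep}(c). Eqs.~\eqref{eq:gap} and~\eqref{eq:near} now give
\begin{equation}\label{eq:lb}
\ell_j-L_{\mu_j}(\tau)\le\frac1\delta\sum_{s\in F_m}x_{\pi_m^+}(s)\gap_j(s,\pi_m^+(s))\le\frac\beta{\epsilon\delta}=\frac{\epsilon^2}{25}.
\end{equation}

Next we bound it from above. Since $\lambda\ge(1+\delta)\mu_j$, we can write $\mu_j=\theta(1-\delta)\mu_j+(1-\theta)\lambda$ with $\theta\in[\frac12,1]$. Calls $j$ and $m$ both branch, so Lemmas~\ref{lem:low} and~\ref{lem:high} both apply to $\tau$. The Lagrangian is affine in its multiplier and $\ell_m\le\ell_j$, so
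\begin{align*}
L_{\mu_j}(\tau)&\le\theta(\ell_j-\delta\epsilon+2\kappa)+(1-\theta)(\ell_j+\beta+2\kappa)\\
&\le\ell_j-\frac{\epsilon^2}8+\frac{\epsilon^2}{16}+\frac{\epsilon^2}{100}\ <\ \ell_j-\frac{\epsilon^2}{20}.
\end{align*}
This contradicts Eq.~\eqref{eq:lb}.

The sets $G_i,\dots,G_m$ are pairwise disjoint, because the nodes of $G_j$ are free in $\rho_j$ and fixed in all later restrictions. Each of these sets meets $F_m$, so $m-i+1\le|F_m|\le K$. Thus $m-K<i$, and the choice of $i$ gives $\ell_{m-K}>\ell_m+\beta$.
\end{proof}

\begin{theorem}\label{thm:main}
Given a C-MDP instance $M$ and $\epsilon\in(0,1)$, the scheme either reports correctly that no feasible policy exists, or returns a deterministic Markov policy $\pi$ with
\[
c(\pi)\le P\qquad\text{and}\qquad u(\pi)\ge\OPT-\epsilon B .
\]
If $M$ is $(\eta,D)$-noisy, the running time is $|\cA|^{O(\eta^{-2}\epsilon^{-10}+D^2\epsilon^{-6})}\cdot\mathrm{poly}(|M|)$.
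\end{theorem}
\begin{proof}
All bounds $\ell_j$ lie in $[0,1]$. By Lemma~\ref{lem:drop}, a call that branches therefore has depth less than $K(1+1/\beta)$. By Lemma~\ref{lem:low}, it has at most $|\cA|^K$ children. For $|\cA|\ge2$, this gives $|\cA|^{O(K^2/\beta)}$ calls. Each call solves one linear program and performs polynomially many arithmetic operations on rationals of polynomial length. Substituting Eq.~\eqref{eq:par} gives the running time.

The first call detects an infeasible instance. Otherwise let $\pi^*$ be optimal. Starting from the first call, descend into the child whose assignment agrees with $\pi^*$. We end at a call $m$ with $\pi^*\in\Pi_{\rho_m}$ that returns in Line~\ref{ln:stop}. This call recorded a feasible policy of utility at least $\ell_m-\epsilon\ge u(\pi^*)-\epsilon$. Undoing the normalization multiplies the error by $B$.
\end{proof}

For fixed $\eta$ and $D$, the running time is polynomial for each $\epsilon$, and the scheme is an EPTAS when $|\cA|$ is fixed as well. In the slip model $|\cA|\le1/\eta$, so the time is $2^{\mathrm{poly}(1/\epsilon,1/\eta)}\cdot\mathrm{poly}(|M|)$. The case $D=h$ needs no assumption on the transitions.

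\begin{corollary}\label{cor:h}
Every C-MDP admits additive error $\epsilon B$ in time $|\cA|^{\mathrm{poly}(h/\epsilon)}\cdot\mathrm{poly}(|M|)$. If $U\ge0$ and $\OPT\ge\max_{s,a}U(s,a)$, which is the normalization used in \cite{khonji}, then a $(1-\epsilon)$-approximation can be computed within a bound of the same form.
\end{corollary}
\begin{proof}
Take $\eta=1$ and $D=h$. In the second case $B\le h\cdot\OPT$, so it suffices to use accuracy $\epsilon/h$.
\end{proof}

\subsection{EPTAS for CC-MDP under Noisy Transition}
\begin{corollary}\label{cor:cc}
Let $M$ be a feasible $(\eta,D)$-noisy CC-MDP instance, and let $V:=\max_sv^+(s)$. Within the time of Theorem~\ref{thm:main}, one can compute a policy with failure probability at most $\Delta$ whose utility is at least $\OPT-\epsilon V$ if failures are dead-ends, and at least $\OPT-(\epsilon+\Delta)V$ in general.
\end{corollary}
\begin{proof}
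Build a C-MDP $M'$ with an extra absorbing state $\bot$ of zero utility and cost. Set $T'(s,a,\bot):=r(s)$ and $T'(s,a,s'):=(1-r(s))T(s,a,s')$, and keep the utilities. Charge cost $r(s)$ at each original node of $\cN$, plus $(1-r(s))T_ar(s)$ at level $h-1$. The expected cost of a policy is then its failure probability, and we set $P:=\Delta$.

At an $\eta$-noisy state, the sum in Definition~\ref{def:noise} becomes at most $r(s)+(1-r(s))/\eta\le1/\eta$. The visiting probabilities of the original nodes do not increase. So $M'$ is $(\eta,D)$-noisy, and its range is at most $V$.

The utility $u'$ of $M'$ omits exactly what is collected after the first failure. Hence $u'=u$ if failures are dead-ends. In general, $u(\pi)-\Delta V\le u'(\pi)\le u(\pi)$ for every feasible $\pi$. Apply Theorem~\ref{thm:main} to $M'$.
\end{proof}

Theorem~\ref{thm:nofptas}(b) shows that a loss of order $\Delta V$ is unavoidable when utility continues after a failure.

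\section{Hardness}
A {\em target instance} has a single node, at level $h-1$, where $U=C=1$. All other utilities and costs are zero. Thus $u(\pi)=c(\pi)$ is the probability of reaching this target, and $B\le1$. Setting $r=1$ at the target and $\Delta=P$ gives an equivalent CC-MDP in which failures are dead-ends. So lower bounds for target instances hold for both problems.

In the constructions below, unassigned probability goes to an absorbing sink. A transition that skips levels stands for a chain of new states on which the action has no effect.

\subsection{Hardness without Noise}
The first reduction follows the idea of paths with forbidden pairs \cite{gmo}.

\begin{theorem}\label{thm:nonoise}
For target instances with four actions, it is NP-hard to distinguish $\OPT\ge1-O(1/h)$ from $\OPT\le O(1/h)$. This holds even for strongly $\eta$-noisy instances with $\eta=\Theta(h^{-5})$. Under ETH, for any fixed $\epsilon<1$, additive error $\epsilon B$ cannot be attained in time $2^{o(h)}\mathrm{poly}(|M|)$, nor in time $2^{o(\eta^{-1/5})}\mathrm{poly}(|M|)$ on strongly $\eta$-noisy instances.
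\end{theorem}
\begin{proof}
Take a 3-SAT formula with $m\ge13$ clauses. Level $i\in\{1,\dots,m\}$ has a node $(i,l)$ for each literal $l$ of clause $i$, and the target is at level $m+1$. At $s_0$ and at each literal node, one action quits to the sink. Each of the other three selects a successor, which is a literal of the next clause, or the target if $i=m$. From $s_0$, the selected successor is reached surely. From $(i,l)$, it is reached with probability $1-m^{-2}$, and the run jumps to each node $(j,\neg l)$ with $j>i$ with probability $1/(3m^3)$. Put
\[
p_0:=(1-m^{-2})^m\ge1-1/m,\qquad P:=p_0+1/(12m^3).
\]

If the formula is satisfiable, select one true literal in each clause and quit at all other literal nodes. Every jump lands on a false literal, so $u=p_0$.

Suppose that the formula is unsatisfiable. Given a policy, follow its selected successors from $s_0$. If this path quits, the target can be reached only after a jump from the path, so $u\le1/m$. Otherwise the path contains a pair $(i,l),(j,\neg l)$. The jump between them gives $u\ge p_0+p_0/(3m^3)\ge P+1/(12m^3)$.

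Now add slip with probability $m^{-5}$, so that $\eta=m^{-5}/4$. This changes each $u(\pi)$ by at most $(m+1)m^{-5}<1/(12m^3)$. Hence $\OPT\ge1-2/m$ if the formula is satisfiable, and $\OPT\le2/m$ if it is not. Since $h=m+2$, all claims follow.
\end{proof}

\subsection{Hardness of Additive Approximation under Noise}
\begin{theorem}\label{thm:nofptas}
The following hold for strongly $\frac13$-noisy instances with two actions and $h=4$.
\begin{enumerate}
\item[(a)] Target instances have no additive FPTAS unless P${}={}$NP. Under ETH, they have no additive scheme with running time $2^{o(\epsilon^{-1/2})}\mathrm{poly}(|M|)$.
\item[(b)] There is a constant $\gamma>0$ such that additive error $\gamma\Delta V$ is NP-hard for CC-MDP when failures need not be dead-ends.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a graph with $n\ge2$ vertices and $m\ge1$ edges, and an integer $0\le t\le n$. Put a node for each edge at level 1, a node for each vertex at level 2, and the target at level 3. An edge node selects an endpoint. It moves there with probability $\frac34$, and to the other endpoint with probability $\frac14$. A vertex node moves to the target with probability $\frac34$ or $\frac14$, according to its action. For a given policy, let $Y$ be the set of vertices that use $\frac34$, and let $e\le m$ count the edges whose selected endpoint is in $Y$.

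(a) Put $\alpha:=\frac1n(1-\frac1{2n})\ge\frac3{4n}$. From $s_0$, move to each edge node with probability $\frac1{nm}$, and to vertex $j$ with probability $\alpha-\frac{\deg(j)}{4nm}$. These numbers are non-negative and sum to one. A vertex is visited with probability $\alpha$, plus $\frac1{2nm}$ for each edge that selects it. Therefore
\[
u=\frac14+\frac{\alpha|Y|}2+\frac e{4nm}.
\]
Let $P$ be the value of this expression at $|Y|=t$ and $e=m$. Since $\alpha/2>1/(4n)$, every policy with $|Y|>t$ is infeasible. So $\OPT=P$ if there is a vertex cover of size $t$, and $\OPT\le P-\frac1{4nm}$ otherwise. Accuracy $\epsilon=\frac1{5nm}$ thus decides Vertex Cover, and $\epsilon^{-1/2}=O(n+m)$.

(b) Let the graph be cubic, and fix any rational $p\in(0,\frac12]$. From $s_0$, move to a uniformly random edge node with probability $p$, and to a uniformly random vertex node with probability $p$. The target has utility one, so $V=1$. Set $r=1$ at the target and at all edge nodes, and $r=0$ elsewhere. Then
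\[
\Pr(\text{failure})=p\Big(\frac54+\frac{|Y|}{2n}\Big),\qquad u=p\Big(\frac12+\frac{3|Y|}{4n}+\frac e{4m}\Big).
\]
Let $\Delta\le2p$ be the failure probability at $|Y|=t$, so that feasibility means $|Y|\le t$. Suppose that there is a cover of size $t$. Then $m\le3t$, and a feasible policy with error at most $\gamma\Delta$ has $m-e\le8\gamma m\le24\gamma t$. Adding one endpoint of each uncovered edge to $Y$ gives a cover of size at most $(1+24\gamma)t$. Trying every $t$ approximates minimum vertex cover within $1+24\gamma$. On cubic graphs, this is NP-hard for some constant $\gamma>0$ \cite{alimonti}.
\end{proof}

\subsection{Hardness of Relative Approximation under Noise}
We finally show that Theorem~\ref{thm:eta} is tight.

\begin{theorem}\label{thm:etahard}
Fix rationals $\eta,\epsilon\in(0,1)$. Unless P${}={}$NP, there is no polynomial-time $(\eta+\epsilon)$-approximation for strongly $\eta$-noisy target instances with two actions.
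\end{theorem}
\begin{proof}
We reduce from Max-Cut: given a graph with vertices $1,\dots,n$ and $m$ edges, and $1\le t\le m$, decide whether some cut has at least $t$ edges. Put $\Lambda:=1/\eta$, $g:=(1-\eta)^2/2$ and $W:=2m/g$.

We first build a weighted acyclic graph on nodes $z_0,\dots,z_{2n}$. At $z_{i-1}$ the policy chooses $a_i\in\{0,1\}$, and the arc $z_{i-1}z_i$ has weight $\Lambda^{a_i}$. Let $X_i:=a_1+\dots+a_i-\lfloor i/2\rfloor$. The path through all nodes has weight $\Lambda^{n+X_{2n}}$, where weights multiply along a path. A {\em chord} $(i,j,w)$ is an additional arc $z_iz_j$ of weight $\zeta w\Lambda^{\lfloor j/2\rfloor-\lfloor i/2\rfloor}$, with $\zeta>0$ chosen below. Using it multiplies the weight of a path by $\zeta w\Lambda^{X_i-X_j}$. We add the chords
\begin{itemize}
\item $(0,2k,W)$ and $(2k,2n,W)$, for $1\le k<n$;
\item $(2k-2,\,2l-1,\,\eta^{a_{2k-1}})$, for each edge $kl$ with $k<l$;
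\item $(2k-1,\,2n,\,\deg(k)\eta(1+\eta)/2)$, for each vertex $k$.
\end{itemize}
The weight of every arc depends only on the action at its tail, and that action changes it by a factor of at most $\Lambda$.

Let $Q$ be the sum of $w\Lambda^{X_i-X_j}$ over all chords. Since $|X_i|\le n$, we have $Q\le\bar Q:=(2nW+3m)\Lambda^{2n}$. Set $\zeta:=\min(g,\epsilon)/(2\bar Q^2)$. Let $Z$ be the total weight of the paths from $z_0$ to $z_{2n}$. A path is determined by its set of chords, so
\begin{equation}\label{eq:Z}
1+\zeta Q\ \le\ \frac Z{\Lambda^{n+X_{2n}}}\ \le\ e^{\zeta Q}\ \le\ \min\big\{1+\zeta(Q+g/2),\ 1+\epsilon\big\}.
\end{equation}
Define
\[
Q_t:=2(n-1)W+m(1+\eta+\eta^2)-gt,\qquad Z^*:=\Lambda^n\big(1+\zeta(Q_t+g/2)\big).
\]
Since $\zeta(Q_t+g/2)\le\zeta\bar Q\le g/2$, we have $Z^*<\Lambda^{n+1}$. Thus $X_{2n}>0$ implies $Z>Z^*$. By Eq.~\eqref{eq:Z}, $X_{2n}<0$ implies $Z\le(1+\epsilon)\eta\Lambda^n$.

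Suppose that $X_{2n}=0$. The chords of the first kind contribute $W\sum_{k<n}(\Lambda^{X_{2k}}+\Lambda^{-X_{2k}})$ to $Q$. If some $X_{2k}\ne0$, then
\[
Q\ge2(n-1)W+W(\Lambda+\eta-2)\ge2(n-1)W+4m\ge Q_t+g .
\]
Otherwise $y_k:=a_{2k-1}$ equals $X_{2k-1}$ for all $k$, and every $y\in\{0,1\}^n$ arises in this way. The remaining chords then contribute, for each edge $kl$,
\[
\eta^{y_k+y_l}+\frac{\eta(1+\eta)}2\big(\Lambda^{y_k}+\Lambda^{y_l}\big)=
\begin{cases}1+\eta+\eta^2&\text{if }y_k=y_l,\\ 1+\eta+\eta^2-g&\text{if }y_k\ne y_l.\end{cases}
\]
So $Q\le Q_t$ if $y$ cuts at least $t$ edges, and $Q\ge Q_t+g$ otherwise. By Eq.~\eqref{eq:Z}, a policy with $X_{2n}=0$ and $Z\le Z^*$ exists exactly when there is a cut with at least $t$ edges. Such a policy has $Z\ge\Lambda^n$.

It remains to turn weights into probabilities. Subdivide each chord $(i,j,w)$ into $j-i$ arcs, with its weight on the first arc and weight one on the others. Every path from $z_0$ to $z_{2n}$ now has $2n$ arcs. Multiply all weights by a common rational $\omega>0$ so that the total weight leaving any node is at most $1-\eta$. Use these numbers as transition probabilities, adding them on parallel arcs. The probability of moving to the sink always lies in $[\eta,1]$, so the instance is strongly $\eta$-noisy.

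With $s_0=z_0$ and target $z_{2n}$, we have $u=\omega^{2n}Z$. Set $P:=\omega^{2n}Z^*$. All numbers have polynomial length. If the cut exists, then $\OPT\ge\omega^{2n}\Lambda^n$. If it does not, every feasible policy has $u\le(1+\epsilon)\eta\,\omega^{2n}\Lambda^n<(\eta+\epsilon)\omega^{2n}\Lambda^n$.
\end{proof}

\section{Conclusion}
Feasible deterministic Markov policies for (C)C-MDP cannot be approximated in general unless P${}={}$NP. With constant action noise or a constant horizon, they admit an additive approximation scheme on every transition graph, provided that failures are dead-ends in the chance-constrained case. Under standard complexity assumptions, the scheme can be neither fully polynomial nor relative, and under strong noise the best relative guarantee is exactly $\eta$.

Two questions remain. The polynomial in our exponent is far from the lower bounds, and its true degree is unknown. Also, with two constraints even feasibility is NP-hard \cite{dkqr}, so some violation must be allowed. We do not know whether noise yields a bicriteria scheme for several constraints and an arbitrary horizon.

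\end{document}
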